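# Predisaster Planning in Time Exponential Only in the Divergence of the Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted investments that change the probabilities with which parts of a network survive a disaster. The *divergence* of a plan is the Kullback–Leibler divergence between the scenario distributions with and without it. For independent components and an arbitrary efficiently computable loss in $[0,1]$, we give a randomized algorithm that obeys the budget and comes within an additive $\varepsilon$ of the best plan of divergence at most $H$. It runs in time $\exp(\tilde O(H^2/\varepsilon^2))$ times a polynomial in the input size. This yields an approximation scheme for predisaster preparation of arbitrary transportation networks, with any number of origin/destination pairs, when an optimal plan has bounded divergence and penalties are within a constant factor of the intact distances. Failures may be correlated through common loads. Under the randomized Exponential Time Hypothesis the power $2$ of $H$ cannot be lowered, even for a constant number of pairs.

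## Strengthening Networks Before a Disaster

We study the planning problem of (Peeta et al. 2010). The links of a transportation network fail at random, and a budget is spent on making some of them safer, so as to minimize the expected distances between origin/destination pairs (OD-pairs). The decisions change the distribution of the scenarios, and there are exponentially many of both.

Exact methods compress the scenarios and then search over plans. They use interchangeable values (Prestwich, Laumanns, and Kawas 2013), disjoint covers of the short paths (Schichl and Sellmann 2015), or decision diagrams (Haus, Michini, and Laumanns 2017). Exact methods for broader classes of decision-dependent programs appear in (Medal and Affar 2024; Pantuso and Hewitt 2025). None of these comes with a polynomial time bound. An approximation scheme is known for a related problem on trees (Wu, Sheldon, and Zilberstein 2014), while large road networks are treated by sampling and heuristics (Wu, Sheldon, and Zilberstein 2016). Schichl and Sellmann showed that the objective is neither submodular nor supermodular, and concluded that the usual structural backdoors are missing.

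We show that there is a backdoor of a statistical kind. Near-optimal planning needs time exponential only in how far a good plan moves the scenario distribution. The network, the number of investments and the number of failures can all be large. The argument uses nothing about shortest paths, so it applies to any bounded loss that can be simulated. We also show that the dependence on the divergence is essentially optimal. To our knowledge, no guarantee of this generality was known for decision-dependent probabilities.

The algorithm is stochastic mirror descent with restarts, where each direction is computed from a partially sampled scenario. If that scenario came from the optimal plan, the direction would on average point towards the *global* optimum, whatever the loss, and $\tilde O(H/\varepsilon^2)$ steps would suffice. A scenario drawn from the current plan imitates such a sample at an information cost of $O(H)$. The product of these two quantities is our exponent.

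## Problem Definition and Complexity

**Definition 1.** *An instance of the Predisaster Transportation Network Preparation Problem (PTNP) is a graph with link lengths, investment costs, a budget, and $k$ OD-pairs with penalties $M_1,\dots,M_k$. Links survive independently, link $e$ with probability $v_e$ if we invest in it and with probability $s_e\le v_e$ otherwise. The value of pair $h$ is the minimum of $M_h$ and its distance in the surviving graph. We seek a plan within the budget that minimizes the expected sum of these values.*

As in the integer program of (Schichl and Sellmann 2015), routes longer than the penalty are not used. We will solve the following more general problem.

**Definition 2.** *We are given $m$ independent components. Component $i$ has a finite outcome set $\Omega_i$, a cost $c_i\in\mathbb N$, and rational distributions $\mu_i$ (without investment) and $\nu_i$ (with investment). A polynomial-time randomized routine takes a scenario $\omega\in\prod_i\Omega_i$ and returns a number in $[0,1]$ with mean $f(\omega)$. A plan $I\subseteq\{1,\dots,m\}$ is feasible if its cost is at most a given budget $C$. Its loss $F(I)$ is the expectation of $f$ under $I$, and its divergence is*
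$$D(I)=\sum_{i\in I}D_i,\qquad D_i=\mathrm{KL}(\nu_i\Vert\mu_i).$$

Logarithms are natural, $N$ is the input size, and $\tilde O$ hides polylogarithmic factors in its argument. For a link of the PTNP we have
$$D_e\le v_e\ln(v_e/s_e).\tag{1}$$
A plan of small divergence can be very large. Making $r$ links perfectly safe, when each failed with probability $1/r$, has divergence about $1$. Raising $r$ survival probabilities from $1/2$ to $1/2+1/\sqrt r$ has divergence about $2$. Links in which we do not invest contribute nothing.

**Theorem 1.** *Let $H\ge1$ and $0<\varepsilon\le1/2$. A randomized algorithm returns, with probability at least $9/10$, a feasible plan $I$ with*
$$F(I)\le\min\{F(J)\mid J\text{ feasible},\ D(J)\le H\}+\varepsilon .$$
*It runs in time $\exp\!\big(O(H^2\varepsilon^{-2}\ln^2(H/\varepsilon))\big)\cdot\mathrm{poly}(N)$.*

The proof occupies the next three sections. We first show that the square is necessary. The randomized Exponential Time Hypothesis (ETH) states that 3-SAT has no randomized subexponential-time algorithm.

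**Theorem 2.** *Assume the randomized ETH. There is $\varepsilon_0>0$ such that, for every $\xi>0$, no randomized algorithm approximates the PTNP within a factor $1+\varepsilon_0$ in time $\exp(O(H^{2-\xi}))\cdot\mathrm{poly}(N)$, where $H$ bounds the divergence of all feasible plans. This holds for undirected networks with unit lengths, unit costs, penalties $4$, and a constant number of OD-pairs.*

*Proof.* We use the following result of (Braverman et al. 2017). There is $\delta>0$ such that, under the ETH, it takes time $n^{\tilde\Omega(\log n)}$ to distinguish $n$-vertex graphs $\Gamma$ with an $r$-clique from those in which every $r$ vertices miss at least $\delta\binom r2$ edges. Their reduction is deterministic, so the randomized ETH gives the same bound for randomized algorithms. We may assume $r\ge16/\delta$.

Let $t=\lceil16/\delta\rceil$ and $\beta=\delta/16$. For $a=1,\dots,t$, create a hub $z_a$ and a node $(a,i)$ for each vertex $i$ of $\Gamma$. Join $z_a$ to each $(a,i)$ by a *spoke* with $v=\beta/r$ and $s=v/n^2$. For $a\ne b$ and each edge $ij$ of $\Gamma$, join $(a,i)$ to $(b,j)$ by a link that never fails. All pairs of hubs are OD-pairs, and the budget is $tr$.

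A pair has value $3$ if it has surviving spokes to two adjacent vertices of $\Gamma$, and value $4$ otherwise. Let $S$ be the expected number of pairs of value $3$.

If $\Gamma$ has an $r$-clique, invest in its spokes at every hub. Each pair then has value $3$ with probability at least $(1-e^{-\beta})^2-rv^2\ge\beta^2(1-\beta-1/r)$. Hence
$$S\ge\tfrac12t^2\beta^2(1-3\delta/16).$$

In the other case take any feasible plan. Since investing never hurts, we may assume that it contains exactly $tr$ spokes. Let $y_i\in[0,1]$ be the fraction of hubs at which it contains the spoke to $i$, so that $\sum_iy_i=r$.

The sum of $y_iy_j$ over the non-edges of $\Gamma$ is concave along every direction $e_i-e_j$. Its minimum over all such $y$ is therefore attained at a $0/1$ vector, and is at least $\delta\binom r2$. Thus $2\sum_{ij\in\Gamma}y_iy_j\le r^2(1-\delta/2)$. A union bound gives
$$S\le v^2t^2\sum_{ij\in\Gamma}y_iy_j+t^2ns\le\tfrac12t^2\beta^2(1-\delta/2)+t^2/n .$$

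The two cases differ by a constant fraction of the objective, which sampling can detect. By (1), every feasible plan has divergence at most $2t\beta\ln n$. The assumed algorithm would thus decide between the cases in time $n^{O(\log^{1-\xi}n)}\cdot\mathrm{poly}(n)$, a contradiction. □

## Formulation as a Continuous Program

If $D_i=\infty$, component $i$ is in no plan that we compete with, and we replace $\nu_i$ by $\mu_i$. We never invest in a component with $\nu_i=\mu_i$. After deleting impossible outcomes, every $\mu_i$ is positive.

For $x\in[0,1]^m$ let $p_i^x=(1-x_i)\mu_i+x_i\nu_i$, and let $F(x)$ be the expectation of $f$ under the product of these distributions. For two lists of distributions write $\mathrm{KL}(p\Vert q)=\sum_i\mathrm{KL}(p_i\Vert q_i)$.

Let $x^*$ be the $0/1$ vector of a best feasible plan $I^*$ of divergence at most $H$, and let $p^*=p^{x^*}$. We measure progress by
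$$\Phi(x)=\mathrm{KL}(p^*\Vert p^x),\qquad\text{so that}\quad\Phi(0)\le H.$$

Set $\gamma=\varepsilon^2/(8H)$ and $L=\ln(1/\gamma)$. At a point $x$, with $p=p^x$, we draw a *direction* $g$ as follows.

- Draw $u\in[\gamma,1]$ with density $1/(Lu)$. Put each component into a set $U$ independently with probability $u$.
- For each $i\notin U$, draw $\omega_i$ from $p_i$. Let $\varphi$ be the function $f$ with these outcomes substituted.
- For $i\in U$ and $a\in\Omega_i$, set $g_i(a)=\mathrm E[\varphi\mid\omega_i=a]-\mathrm E[\varphi]$, where the outcomes in $U$ follow $p$. For $i\notin U$, set $g_i=0$.

We call the direction *guided* if the outcomes outside $U$ are drawn from $p^*$ instead of $p$. The algorithm cannot draw guided directions, and they serve only in the analysis. We write $\langle g,p\rangle=\sum_{i,a}g_i(a)p_i(a)$.

**Lemma 1.** *Every direction satisfies $|g_i(a)|\le1$ and $\sum_{i,a}p_i(a)g_i(a)^2\le1/4$. A guided direction satisfies*
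$$\mathrm E\,\langle g,p-p^*\rangle\ \ge\ \frac{F(x)-F(x^*)-\sqrt{\gamma\,\Phi(x)/2}}{L}.$$

*Proof.* The bound $|g_i(a)|\le1$ holds because $\varphi$ takes values in $[0,1]$. The functions $g_i(\omega_i)$, $i\in U$, are the projections of $\varphi-\mathrm E\varphi$ onto mutually orthogonal subspaces. Their squared norms therefore sum to at most $\mathrm{Var}\,\varphi\le1/4$.

Let $x_u=ux+(1-u)x^*$. Fix $u$, and condition on $i\in U$. Every other outcome $\omega_j$ is either averaged over $p_j$, with probability $u$, or drawn from $p_j^*$. So the mean of $\mathrm E[\varphi\mid\omega_i=a]$ is the expectation of $f$ with $\omega_i=a$ and all other outcomes following $p^{x_u}$. The centering term cancels because $p_i-p_i^*$ has total mass zero. Since $F$ is multilinear and $i\in U$ has probability $u$,
$$\mathrm E\big[\langle g,p-p^*\rangle\mid u\big]=u\,\frac{d}{du}F(x_u).$$
Integrating against the density $1/(Lu)$ gives $(F(x)-F(x_\gamma))/L$.

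By convexity, $\mathrm{KL}(p^*\Vert p^{x_\gamma})\le\gamma\Phi(x)$. Pinsker's inequality then gives $F(x_\gamma)\le F(x^*)+\sqrt{\gamma\Phi(x)/2}$. □

For a convex function, the gradient at $x$ satisfies an inequality of this kind. Lemma 1 provides one for every loss, with a norm bound that does not depend on $m$.

We now use $g$ in the usual mirror descent step (Beck and Teboulle 2003). During a run, some components are *fixed* at $0$ or $1$ and the others are *free*. Let $X$ be the set of all $y\in[0,1]^m$ that have the fixed values and satisfy $\sum_ic_iy_i\le C$. Let $\mathrm{Project}(q)$ be the $y\in X$ that minimizes $\mathrm{KL}(p^y\Vert q)$.

The lists $p^y$ with $y\in X$ form a closed convex set. The Pythagorean inequality of (Csiszár 1975), applied to distributions on the pairs $(i,a)$, gives
$$\Phi(\mathrm{Project}(q))\le\mathrm{KL}(p^*\Vert q)\qquad\text{whenever }x^*\in X.\tag{2}$$

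Set $\eta=\varepsilon/L$. A *descent step* draws $g$, forms the distributions $q_i(a)\propto p_i(a)e^{-\eta g_i(a)}$, and moves to $x'=\mathrm{Project}(q)$.

**Lemma 2.** *If $x^*\in X$, $\Phi(x)\le4H$ and $F(x)>F(x^*)+\varepsilon$, then a guided descent step satisfies $\mathrm E\,\Phi(x')\le\Phi(x)-\varepsilon^2/(4L^2)$.*

*Proof.* We use $e^{-z}\le1-z+z^2$ for $|z|\le1$, together with $\ln(1+z)\le z$ and Lemma 1:
$$\mathrm{KL}(p^*\Vert q)=\Phi(x)+\eta\langle g,p^*\rangle+\sum_i\ln\sum_ap_i(a)e^{-\eta g_i(a)}\le\Phi(x)-\eta\langle g,p-p^*\rangle+\frac{\eta^2}4 .$$
Since $\sqrt{\gamma\Phi(x)/2}\le\varepsilon/2$, Lemma 1 gives $\mathrm E\langle g,p-p^*\rangle\ge\varepsilon/(2L)$. Now apply (2). □

## Heavy Investments

A fractional solution can be much better than every feasible plan. For example, a budget for one link may be split between two links that are useful only together. We therefore identify the components whose rounding is risky, and decide them during the descent.

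**Definition 3.** *The weight of component $i$ at $x$ is*
$$\sigma_i=x_i\sum_a\frac{(\nu_i(a)-\mu_i(a))^2}{\mu_i(a)+x_i\nu_i(a)} .$$
*A free component is heavy if $\sigma_i>\tau$, where $\tau=\varepsilon^2/25$.*

We will fix a heavy component by a random guess, at $1$ with probability $x_i/2$ and at $0$ otherwise. The next lemma bounds the price of guessing correctly.

**Lemma 3.** *If component $i$ is heavy, then*
$$\ln\frac1{1-x_i/2}\le\frac2\tau\,\mathrm{KL}(\mu_i\Vert p_i^x)\qquad\text{and}\qquad\ln\frac2{x_i}\le\frac{16}\tau D_i .$$

*Proof.* We omit the index $i$ and write $p=p_i^x$. Let $\psi(r)=r\ln r-r+1$. Taylor's theorem gives
$$\psi(r)\ge\frac{(r-1)^2}{2\max\{1,r\}} .$$
Since $\max\{\mu(a),p(a)\}\le\mu(a)+x\nu(a)$, it follows that
$$\mathrm{KL}(\mu\Vert p)=\sum_ap(a)\,\psi\!\left(\frac{\mu(a)}{p(a)}\right)\ge\sum_a\frac{(\mu(a)-p(a))^2}{2\max\{\mu(a),p(a)\}}\ge\frac{x\sigma}2 .$$
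The first claim follows from $-\ln(1-x/2)\le x$ and $\sigma>\tau$.

For the second, let $r=\nu(a)/\mu(a)$ and $w(r)=x(r-1)^2/(1+xr)$. Then $\sigma=\mathrm E_\mu w(r)$ and $D=\mathrm E_\mu\psi(r)$, so it suffices to show $w(r)\ln(2/x)\le16\psi(r)$.

- If $r\le e^2/\sqrt x$, then $w(r)\le x(r-1)^2\le2e^2\sqrt x\,\psi(r)$. Moreover $\sqrt x\ln(2/x)\le2\sqrt2/e$, and $4\sqrt2\,e<16$.
- If $r>e^2/\sqrt x$, then $w(r)\le r$ and $\psi(r)\ge r(\ln r-1)\ge(r/2)\ln(2/x)$. □

When no component is heavy, we can round without exceeding the budget. We use two known facts.

- If $Y_1,\dots,Y_n$ are independent and nonnegative with means at most $1$, then $\sum_iY_i<\mathrm E\sum_iY_i+1$ with probability at least $1/13$ (Feige 2006).
- Let $(b_i,\omega_i)$ be independent pairs such that $\mathrm{Var}\,\mathrm E[h(\omega_i)\mid b_i]\le\tau\,\mathrm{Var}\,h(\omega_i)$ for all $i$ and all functions $h$. Then $\mathrm{Var}\,\mathrm E[f(\omega)\mid b]\le\tau\,\mathrm{Var}\,f(\omega)$ for all $f$ (Witsenhausen 1975).

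**Lemma 4.** *Given $x\in X$ with no heavy component, we can draw in polynomial time a plan $I$ that, with probability at least $1/21$, is feasible and satisfies $F(I)\le F(x)+\varepsilon$.*

*Proof.* Sort the free components by decreasing cost. Let $J$ be the shortest prefix with $\sum_{i\in J}x_i\ge1$, or all free components if there is no such prefix. Obtain $y$ from $x$ by setting the entries in $J$ to zero. Draw independent bits $b_i$ with means $y_i$, and let $I=\{i\mid b_i=1\}$.

*Deleting $J$.* For $i\in J$ we have
$$\sum_a\Big(\sqrt{p_i^x(a)}-\sqrt{\mu_i(a)}\Big)^2\le\sum_a\frac{(p_i^x(a)-\mu_i(a))^2}{p_i^x(a)+\mu_i(a)}\le x_i\sigma_i .$$
The squared Hellinger distance on the left is subadditive over products, and its square root bounds the total variation distance. As $\sum_{i\in J}x_i\le2$, we get $F(y)\le F(x)+\sqrt{2\tau}$.

*The loss.* Given $b_i$, draw $\omega_i$ from $\nu_i$ or $\mu_i$ accordingly. Then $F(I)=\mathrm E[f(\omega)\mid b]$, and its mean is $F(y)$. Only free components outside $J$ can have a nonconstant bit. For these, the Cauchy–Schwarz inequality and $p_i^x\ge(1-x_i)(\mu_i+x_i\nu_i)$ give
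$$\mathrm{Var}\,\mathrm E[h(\omega_i)\mid b_i]=x_i(1-x_i)\Big(\sum_ah(a)(\nu_i(a)-\mu_i(a))\Big)^2\le\sigma_i\,\mathrm{Var}\,h(\omega_i).$$
Hence $\mathrm{Var}\,F(I)\le\tau/4$. By Chebyshev's inequality, $F(I)>F(y)+3\sqrt\tau$ has probability at most $1/36$.

*The cost.* If no free component of positive cost remains outside $J$, the plan is always feasible. Otherwise let $\bar c>0$ be the smallest cost in $J$. The expected cost of $I$ is at most $C-\bar c$, and every free component outside $J$ costs at most $\bar c$. Feige's inequality, applied to their variables $c_ib_i/\bar c$, shows that $I$ is feasible with probability at least $1/13$.

Finally, $1/13-1/36>1/21$ and $(3+\sqrt2)\sqrt\tau\le\varepsilon$. □

## The Approximation Scheme

Let $\kappa=\varepsilon^2/(5L^2)$ and $T=\lceil4H/\kappa\rceil$. A *run* starts at $x=0$. The components with $\nu_i=\mu_i$ are fixed at $0$, and all others are free. The run performs $T$ rounds:

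1. Take a descent step.
2. While some component $i$ is heavy, fix it at $1$ with probability $x_i/2$ and at $0$ otherwise. Let $q$ be $p^x$ with its $i$-th entry replaced by $\nu_i$ or $\mu_i$ accordingly, and set $x=\mathrm{Project}(q)$.
3. Round $x$ as in Lemma 4, and record the plan if it is feasible. This leaves $x$ unchanged.

A run ends early if a projection finds no point of finite divergence, as happens when the fixed investments exceed the budget. The empty plan is always recorded.

*Proof of Theorem 1.* We first assume exact arithmetic and exact directions.

Let $P$ be the law of steps 1 and 2 of a run. Let $Q$ be the law of a *guided run*, in which all directions are guided and every heavy component is fixed at $x_i^*$. Under $Q$ we always have $x^*\in X$ and $\Phi<\infty$, so the run does not end early.

Let $x^j$ be the point after $j$ rounds, and let $\Phi_j=\Phi(x^j)$. Let $S$ be the first $j$ at which $F(x^j)\le F(x^*)+\varepsilon$, or $\Phi_j>4H$, or $j=T$. Let $A$ be the event $F(x^S)\le F(x^*)+\varepsilon$.

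*A guided run succeeds with probability at least $1/2$.* By (2), fixing component $i$ at $x_i^*$ lowers $\Phi$ by at least the current value of $\mathrm{KL}(p_i^*\Vert p_i^x)$. Let $\Delta_j$ be the sum of these amounts over the first $j$ rounds. By Lemma 2, the process $\Phi_j+\Delta_j+\kappa j$, stopped at $S$, is a supermartingale under $Q$. Therefore
$$\mathrm E_Q\Phi_S+\mathrm E_Q\Delta_S+\kappa\,\mathrm E_QS\le H.\tag{3}$$
By Markov's inequality, each of the events $\Phi_S>4H$ and $S=T$ has probability at most $1/4$. Thus $Q(A)\ge1/2$.

*A real run imitates a guided run.* We bound the divergence between $Q$ and $P$ on the first $S$ rounds by the chain rule. Only two kinds of draws differ.

First, the outcomes outside $U$ come from $p^*$ instead of $p^x$. A round starting at $x^j$ with $j<S$ contributes at most $\Phi_j\le4H$. By (3), the total is at most $4H^2/\kappa$.

Second, a guess that is certain under $Q$ contributes the negative logarithm of its probability under $P$. By Lemma 3 and (3), the guesses with $x_i^*=0$ contribute at most $(2/\tau)\,\mathrm E_Q\Delta_S\le2H/\tau$. Each component is fixed at most once, so the guesses with $x_i^*=1$ contribute at most $(16/\tau)D(I^*)\le16H/\tau$.

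The divergence is thus at most
$$B=\frac{4H^2}\kappa+\frac{18H}\tau=\frac{20H^2L^2+450H}{\varepsilon^2}.$$
The data processing inequality gives $B\ge Q(A)\ln(1/P(A))-\ln2$, and so $P(A)\ge e^{-2B}/4$.

*Repetition.* No component is heavy at the end of a round. By Lemma 4, a run records a feasible plan of loss at most $F(x^*)+2\varepsilon$ with probability at least $e^{-2B}/84$. We perform $O(e^{2B})$ independent runs, estimate the loss of every recorded plan to within $\varepsilon/2$ by sampling, and return the best. With probability at least $9/10$ its loss is at most $F(x^*)+3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the stated bound.

*Finite precision.* Lemma 2 gains $\varepsilon^2/(4L^2)$ per round, of which we used only $\kappa$. The difference absorbs the following errors, for a sufficiently small $\delta=1/\mathrm{poly}(N,H,1/\varepsilon)$.

We draw $u$ and compute $q$ to high precision. We estimate all entries of $g$ to within $\delta$, with failure probability $\delta$, and clip them to $[-1,1]$. This changes the expectation in Lemma 2 by $O(m\delta)$. Given the past, the samples used for the estimates have the same law under $P$ and $Q$, so they add nothing to $B$.

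A projection minimizes a separable strongly convex function over a box cut by one inequality. It can be located to exponentially small error in polynomial time. We round its free entries downwards by at most $\delta\min_{i,a}\mu_i(a)$, to rationals of polynomial length that are less than $1$. This preserves feasibility and lowers each probability $p_i^x(a)$ by a factor no smaller than $1-\delta$. So it raises $\Phi$ by at most $2m\delta$, and a round has at most $m+1$ projections.

A run therefore takes time $\mathrm{poly}(N,H,1/\varepsilon)$. □

Let us compare the argument with related techniques. Guessing a sample of the optimal solution is the basis of approximation schemes for dense constraint satisfaction (Arora, Karger, and Karpinski 1999; Mathieu and Schudy 2008). Rounding by conditioning gives sharp bounds in that setting (Manurangsi and Raghavendra 2017; Jain, Koehler, and Risteski 2019), and sampling gives quasi-polynomial schemes for polynomials of fixed degree (Bernasconi et al. 2026). These results depend on the arity or degree of the objective. Our $F$ may have degree $m$, and $f$ is available only through simulation. The identity behind Lemma 1 is akin to the performance difference lemma of (Kakade and Langford 2002), which also evaluates local improvements under the distribution of the optimal solution.

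## Results for Transportation Networks

### Arbitrary Networks

Let $d_h>0$ be the distance of pair $h$ in the intact network, and let $V_h$ be its expected value under a plan. Besides $\sum_hV_h$, Schichl and Sellmann minimize $\max_hV_h/d_h$ and $\sum_h(V_h/d_h)^2$.

**Corollary 1.** *Suppose that $d_h\le M_h\le Kd_h$ for all $h$, and that some optimal plan has divergence at most $H$, where $H\ge1$. On any directed or undirected network, a feasible $(1+\varepsilon)$-approximate plan can be found, with probability at least $9/10$, in time $\exp(\tilde O(H^2K^2/\varepsilon^2))\cdot\mathrm{poly}(N)$. For the other two objectives, the same holds with exponent $\tilde O((H^2+Hk)K^4/\varepsilon^2)$.*

*Proof.* For the sum, let $f$ be the sum of the pair values divided by $\sum_hM_h$. Every plan has loss at least $1/K$, so we apply Theorem 1 with accuracy $\varepsilon/K$.

For the other objectives let $F_h=V_h/(Kd_h)$, which is the expectation of a function $f_h$ with values in $[0,1]$. We minimize $\Psi(F_1,\dots,F_k)$, where $\Psi$ is the maximum or $\frac1{2k}\sum_hF_h^2$. In both cases $\Psi$ is convex, and its subgradients $\lambda$ are nonnegative with $\sum_h\lambda_h\le1$.

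In each round, estimate the numbers $F_h(x)$, take a subgradient $\lambda$ there, and draw the direction for $f=\sum_h\lambda_hf_h$. By convexity, the gap $\sum_h\lambda_h(F_h(x)-F_h(x^*))$ is at least the gap in $\Psi$, up to an inverse polynomial estimation error. So Lemma 2 and the proof of Theorem 1 apply to $\Psi$.

For the rounding, divide $\tau$ by $k$. Chebyshev's inequality and a union bound then control all $F_h$ at once in Lemma 4. This adds $O(Hk/\varepsilon^2)$ to $B$. Finally, $\Psi\ge1/(2K^2)$, so accuracy $\varepsilon/(2K^2)$ suffices. □

Schichl and Sellmann observed exponential growth in running time when they cut links into segments with separate investment decisions. The divergence stays bounded under this operation. If the survival probabilities of the segments of $e$ multiply to $s_e$ and $v_e$, then by (1) their divergences sum to at most $\ln(v_e/s_e)$. The exponent in Corollary 1 is thus bounded independently of the number of segments.

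### New Links

A link with $s_e=0<v_e$ has infinite divergence. We can still treat it, in quasi-polynomial time. Let $R(I)=\sum_{e\in I}(v_e-s_e)$ be the expected number of links that the plan rescues.

Replace each $s_e$ by $s_e'=s_e+(\varepsilon/m)(v_e-s_e)$. This changes the loss of every plan by at most $\varepsilon$. Since $s_e'\ge s_e$ and $s_e'\ge\varepsilon v_e/m$, inequality (1) gives
$$D_e\le(v_e-s_e)\ln\frac{v_e}{s_e'}+s_e\,\frac{v_e-s_e'}{s_e'}\le(v_e-s_e)\Big(1+\ln\frac m\varepsilon\Big).$$
For $R\ge1$, Theorem 1 thus competes with all feasible plans satisfying $R(I)\le R$, up to additive error $3\varepsilon$, in time $\exp(\tilde O(R^2\ln^2m/\varepsilon^2))\cdot\mathrm{poly}(N)$.

In the instances of Theorem 2, $R(I)$ is bounded by a constant for all feasible plans. So under the randomized ETH this bound cannot be made polynomial for fixed $R$ and $\varepsilon$.

### Large Planar Networks

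A plan for a whole country has large divergence. On planar networks, only the part of it near a single trip enters the exponent.

**Corollary 2.** *There is a constant $\alpha$ with the following property. Let the network be planar and undirected, with all penalties at most $M$. Suppose that the restriction of some optimal plan to any ball of radius $\alpha M/\varepsilon$ has divergence at most $H$, where $H\ge1$. Then a feasible plan of value at most $\mathrm{OPT}+\varepsilon kM$ can be found, with probability at least $9/10$, in time $\exp(\tilde O(H^2/\varepsilon^2))\cdot\mathrm{poly}(N)$.*

*Proof.* For any $\rho$, one can efficiently sample a partition of a weighted planar graph into clusters of diameter at most $\rho$ that splits any given ball of radius $M$ with probability $O(M/\rho)$ (Abraham et al. 2019). Take $\rho=\alpha M/\varepsilon$. After a few trials, we have a partition that splits the ball around the origin for at most $\varepsilon k/4$ pairs. We ignore these pairs, at a cost of at most $\varepsilon kM/4$.

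The value of each remaining pair depends only on the links inside one cluster. For a cluster $W$ with $k_W>0$ such pairs, let $F_W$ be their total expected value divided by $k_WM$. Let $I_W^*$ be the part of the optimal plan inside $W$, and put $\varepsilon'=\varepsilon/16$.

For each multiple $t$ of $\varepsilon'$ in $[0,1+\varepsilon']$, we run a binary search over budgets in $\{0,\dots,C\}$. At each budget we call Theorem 1 with accuracy $\varepsilon'$ and estimate the loss of the result to within $\varepsilon'$. We accept the budget if the estimate is at most $t+2\varepsilon'$. Repetition makes all calls and estimates correct with high probability.

Any accepted plan has loss at most $t+3\varepsilon'$. If $t\ge F_W(I_W^*)$, every budget of at least the cost of $I_W^*$ is accepted, so the search returns a plan that costs no more than $I_W^*$.

Finally, dynamic programming over the value of $\sum_Wk_Wt_W$ picks one accepted target $t_W$ per cluster, minimizing this sum within the budget $C$. The resulting plan exceeds the optimum on the remaining pairs by at most $4\varepsilon'kM$. □

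## PTNP With Failure Correlation

Definition 2 requires independence only of the variables on which the investments act. The simulation routine may use any additional randomness.

Suppose that each link has an independent *strength*, with finitely many values and with law $\mu_e$ or $\nu_e$. Let the disaster be an arbitrary efficiently samplable vector of *loads*, independent of the strengths and of the plan. Let the surviving links be any polynomial-time function of loads and strengths. This includes spatially correlated ground motion and cascading failures. The routine samples the loads itself, so Theorem 1 and Corollary 1 apply unchanged, with $D_e$ computed from the strength distributions.

The same holds for Bayesian networks with binary nodes and bounded degrees, in which investment decisions are roots and each node has at most one decision as a parent. The outcome of component $i$ lists one independent draw for every child of decision $i$ and every configuration of that child's other parents. Evaluating the network in topological order from these draws gives the correct joint law. Here $D_i$ is the sum of the divergences between corresponding rows of the conditional probability tables. Unlike (Schichl and Sellmann 2015), we need no monotonicity assumption.

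The divergence has to be measured on the independent variables, and not on the correlated failure pattern. To see this, let the disaster strike one random edge of a graph. Each of its two endpoints then fails independently with probability $1/2$, unless we invested in it. The loss is $1$ if both fail.

Every plan changes the law of the failure pattern by a divergence of at most $\ln4$. But its expected loss is a quarter of the fraction of edges that it leaves uncovered. Under a cardinality budget, this is NP-hard to approximate within some additive constant (Petrank 1994).

## Conclusion

We showed that budgeted planning with independent, decision-dependent components and any efficiently computable loss in $[0,1]$ has an additive approximation scheme whose running time is exponential only in the divergence of the plan we compete with and in $1/\varepsilon$. The exponent is quadratic in the divergence up to logarithmic factors, and under the randomized ETH no smaller power is possible, already for the PTNP.

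These are worst-case bounds. Their constants are far too large to compete with branch-and-bound on the existing benchmarks, and we have run no experiments. A single run is, however, a polynomial-time gradient method. How few restarts it needs on real networks remains to be tested.

## References

Abraham, I.; Gavoille, C.; Gupta, A.; Neiman, O.; and Talwar, K. 2019. Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs. *SIAM Journal on Computing* 48(3).

Arora, S.; Karger, D.; and Karpinski, M. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* 58(1).

Beck, A., and Teboulle, M. 2003. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters* 31(3).

Bernasconi, M.; Castiglioni, M.; Celli, A.; and Farina, G. 2026. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693.

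Braverman, M.; Ko, Y. K.; Rubinstein, A.; and Weinstein, O. 2017. ETH hardness for densest-$k$-subgraph with perfect completeness. In *SODA 2017*.

Csiszár, I. 1975. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3(1).

Feige, U. 2006. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing* 35(4).

Haus, U.-U.; Michini, C.; and Laumanns, M. 2017. Scenario aggregation using binary decision diagrams for stochastic programs with endogenous uncertainty. arXiv:1701.04055.

Jain, V.; Koehler, F.; and Risteski, A. 2019. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. In *STOC 2019*.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML 2002*.

Manurangsi, P., and Raghavendra, P. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP 2017*.

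Mathieu, C., and Schudy, W. 2008. Yet another algorithm for dense max cut: Go greedy. In *SODA 2008*.

Medal, H., and Affar, S. 2024. A successive refinement for solving stochastic programs with decision-dependent random capacities. arXiv:2409.08403.

Pantuso, G., and Hewitt, M. 2025. The L-shaped method for stochastic programs with decision-dependent uncertainty. arXiv:2506.12753.

Peeta, S.; Salman, F. S.; Gunnec, D.; and Viswanath, K. 2010. Pre-disaster investment decisions for strengthening a highway network. *Computers & Operations Research* 37(10).

Petrank, E. 1994. The hardness of approximation: Gap location. *Computational Complexity* 4(2).

Prestwich, S. D.; Laumanns, M.; and Kawas, B. 2013. Value interchangeability in scenario generation. In *CP 2013*.

Schichl, H., and Sellmann, M. 2015. Predisaster preparation of transportation networks. In *AAAI 2015*.

Witsenhausen, H. S. 1975. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28(1).

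Wu, X.; Sheldon, D.; and Zilberstein, S. 2014. Rounded dynamic programming for tree-structured stochastic network design. In *AAAI 2014*.

Wu, X.; Sheldon, D.; and Zilberstein, S. 2016. Optimizing resilience in large scale networks. In *AAAI 2016*.
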